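# Sharp smoothness limits for linear RNN filtering of generic HMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear recurrent neural network (RNN) evolves a linear state and passes $d$ affine functions of it through a static readout. Mah et al. showed that a softmax readout reproduces the filter of a hidden Markov model (HMM) from all positive priors only in degenerate cases, and left other readouts open. We determine how much another readout can help. For almost every HMM with $m$ symbols, and for networks whose readout inputs stay bounded, there is a critical smoothness $r_*=d\log(1/c_*)/\log m$, where $c_*$ is the slowest rate at which the filter forgets. For $r<r_*$, a network of width $d$ with a $C^r$ readout filters exactly from any given prior. For $r>r_*$, no network of any width does. In that case, with readout inputs confined to a fixed cube, the least $C^r$ norm that achieves uniform error $\varepsilon$ is $\varepsilon^{-(r/r_*-1)+o(1)}$. If failures of vanishing probability are allowed, the same law holds with the entropy rate and the typical forgetting exponent in place of $\log m$ and $\log(1/c_*)$. For the Mess3 benchmark with $d=3$, exact filtering is possible with a $C^1$ readout and impossible with a $C^2$ readout.

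## 1 Introduction

Sequence models trained on the output of an HMM often represent its belief state, the posterior distribution of the latent state [2, 3]. Mah, Pughe-Sanford, Harvey and Williams [1] asked when linear recurrent dynamics suffice to track this belief. They posed the question for a general static readout and answered it for the softmax. With positive emissions and no zero rows in the transition matrix, exact filtering from all positive priors is possible precisely when that matrix is a permutation or is dense of rank one. For other HMMs they bounded the approximation error from above.

This leaves open whether the obstruction lies in the softmax or in the linear recurrence. Some restriction on the readout is needed for the question to have content, since one real number can store an entire symbol sequence. We measure the readout by its smoothness, which controls both its sensitivity to perturbations of the state and how easily it can be approximated.

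We prove three results for a class of HMMs that has full measure and contains the Mess3 example of [1]. All three concern networks whose readout receives $d$ bounded inputs.

1. We locate the smoothness at which exact filtering becomes impossible. The critical value itself is left undecided.
2. We find the exact exponent with which the norm of the readout must grow as the worst-case error tends to zero.
3. We find the corresponding exponent for typical sequences, in the limit of small failure probability. This gives a lower bound for the expected Kullback–Leibler (KL) loss as well.

The lower bounds hold at every width and require accuracy from only one prior.

## 2 Prior Work

**Linear recurrences as filters.** The closest work is [1], whose architecture and use of Birkhoff's contraction coefficient we adopt. Zhao et al. [4] construct linear recurrences that give exact log-beliefs under deterministic transitions, and vanishing state-decoding error under nearly deterministic ones. Both papers read beliefs through a softmax. Feng and Meng [5] bound the number of states of an approximate filter with unrestricted updates, and Marzen and Crutchfield [6] relate such counts to the dimension of the set of beliefs. That dimension is at most $n-1$ for $n$ latent states. The quantity $\log m/\log(1/c_*)$ in our results is unbounded at fixed $n$, so our lower bounds cannot be obtained by counting beliefs.

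**Regularity of readouts.** Linear recurrences followed by nonlinear maps are universal approximators [7, 8, 9]. Orvieto et al. [9] bound the size of the readout from above through the conditioning of the encoding. For HMM filters we obtain matching upper and lower exponents, measuring the readout by its Hölder norm. Related trade-offs occur in analog compression with linear encoders and Hölder decoders [10], where the decoder must recover the source. Ratios of Lyapunov exponents are also known to control the regularity of synchronization maps [11].

**Sources of the constructions.** Our upper bounds assemble classical ideas: Cantor encodings of symbol sequences [12], cyclic recurrent matrices [13], smooth maps that are flat on a fractal set [14, 15], and random tree codes [16]. The main new ingredient is the lower bound argument of Appendix B, which shows that these constructions have optimal exponents.

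## 3 Filters, Linear RNNs, and Smooth Readouts

Take an HMM with $n\ge2$ latent states and alphabet $\Sigma=\{1,\dots,m\}$, $m\ge2$. Its transition matrix $T\in\mathbb R^{n\times n}$ and emission matrix $E\in\mathbb R^{m\times n}$ are column stochastic. Write $\Delta$ for the probability simplex, $\Delta_\circ$ for its interior, $e_i$ for basis vectors, and $|\cdot|$ for the maximum norm.

Set $D_y=\operatorname{diag}(E_{y1},\dots,E_{yn})$ and $A_y=D_yT$. For a word $w=w_1\cdots w_t$, define

$$A_w=A_{w_1}\cdots A_{w_t},\qquad f_w(p)=\frac{A_wp}{\mathbf 1^\top A_wp}.$$

Words list the **most recent symbol first**. The belief at time $t$ is therefore $p_t=f_w(p_0)$, with $w=y_t\cdots y_1$.

A linear RNN of width $k$ and readout dimension $d$ has an initial state $h_0\in\mathbb R^k$ and evolves by

$$h_t=Fh_{t-1}+Ge_{y_t},\qquad z_t=Mh_t+b\in\mathbb R^d,\qquad \hat p_t=\phi(z_t)\in\mathbb R^n. \tag{1}$$

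The architecture of [1] is the case $d=n$.

**Definition 1.** A network is *bounded* if $z_t$ is bounded uniformly over all times and inputs. It is *normalized* if $z_t$ always lies in $Q=[-1,1]^d$.

Every network whose $F$ has spectral radius below one is bounded. Every bounded network can be normalized by rescaling $M$, $b$ and the argument of $\phi$.

**Definition 2.** For $r>0$, let $q=\lceil r\rceil-1$. For $\phi\in C^q$, let

$$\|\phi\|_r=\max_{j\le q}\ \sup_{Q}|\nabla^j\phi|+\sup_{z\ne z'\in Q}\frac{|\nabla^q\phi(z)-\nabla^q\phi(z')|}{|z-z'|^{r-q}}.$$

We call $\phi$ *$r$-smooth* if this quantity is finite with any cube in place of $Q$.

Thus $1$-smooth means locally Lipschitz. For integer $r$, every $C^r$ map is $r$-smooth, and every $r'$-smooth map with $r'>r$ is $C^r$.

For a positive matrix $A$, let $c_A$ be its Birkhoff coefficient, the Lipschitz constant of $A$ in Hilbert's projective metric. The slowest forgetting rate of the filter is

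$$c_*=\lim_{t\to\infty}\Big(\max_{w\in\Sigma^t}c_{A_w}\Big)^{1/t}. \tag{2}$$

For the HMM started at its stationary law $\pi$, let $W_1,W_2,\dots$ be the observation process read backwards in time. We write $H$ for its entropy rate, and define the typical forgetting exponent by

$$\chi=-\lim_{t\to\infty}\tfrac1t\log c_{A_{W_{1:t}}}\quad\text{almost surely}. \tag{3}$$

## 4 The Critical Smoothness

The results of this section use the following assumptions.

**Assumption 1.** $T$ and $E$ are strictly positive, and $T$ is invertible.

**Assumption 2.** There is no nonzero $a\in\mathbb Z^n$ with $\sum_i a_i=0$ for which $\prod_iE_{yi}^{a_i}$ is independent of $y$.

**Assumption 3.** Distinct words of equal length have non-proportional matrices $A_w$.

Lebesgue-almost every HMM satisfies all three (Proposition 1). In particular, they hold almost surely for the Dirichlet ensembles of [1]. Under Assumption 1, the limits in Equations 2 and 3 exist, with $0<c_*\le c_T<1$ and $\log(1/c_*)\le\chi<\infty$ (Lemma 1). Define

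$$r_*=\frac{d\,\log(1/c_*)}{\log m}. \tag{4}$$

This is the threshold for exact filtering (Theorem 1).

- **If $r<r_*$**, a normalized network of width $d$ with an $r$-smooth readout filters exactly from any given prior. When $d\ge n-1$, a single choice of weights and readout serves all positive priors. At $d=n$, the HMM is then linearly $\phi$-integrable over $\Delta_\circ$ in the sense of [1].
- **If $r>r_*$**, no bounded network with an $r$-smooth readout filters exactly, at any width and from any prior.

In particular, no bounded network with an infinitely differentiable readout is exact, whatever $d$ is. This covers the softmax and every feedforward readout with smooth activations.

### 4.1 The cost of approximation

Fix a prior $p_0\in\Delta$. Let $B(\varepsilon)$ be the infimum of $\|\phi\|_r$ over normalized networks, of any width, that satisfy $|\hat p_t-p_t|\le\varepsilon$ for all times and inputs. For every $d\ge1$ and $r>0$ (Theorem 2),

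$$\lim_{\varepsilon\to0}\frac{\log B(\varepsilon)}{\log(1/\varepsilon)}=\Big(\frac r{r_*}-1\Big)_+ . \tag{5}$$

Networks of width $d$ attain this exponent, so additional width does not improve it.

The reason is as follows. A readout of norm $B$ is within $O(\varepsilon)$ of a polynomial on each cell of side $(\varepsilon/B)^{1/r}$. If many histories fall in one cell, their outputs nearly satisfy a linear relation. Editing symbols that these histories share translates all their states by the same vector, so the relation survives the edit. The true beliefs satisfy no relation that survives all such edits. The network must therefore keep nearly all histories of length $t$ apart, where $c_*^t\approx\varepsilon$, even when their beliefs almost coincide. This requires about $m^t$ cells, and only about $(B/\varepsilon)^{d/r}$ are available.

Equation 5 also distinguishes the two mechanisms identified in [1]. Fast contraction raises the threshold without limit, since $r_*\ge d\log(1/c_T)/\log m$. Weak emissions do not. If $T$ is fixed and the rows of $E$ approach constant rows up to scale, Lemma 1(c) gives $\liminf c_*\ge|\mu_2(T)|>0$, where $\mu_2(T)$ is the second eigenvalue of $T$. Hence $r_*$ stays bounded.

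### 4.2 Typical sequences

A worst-case bound might reflect only rare inputs. Let $p_0=\pi$, and define $B(\varepsilon,\eta)$ in the same way as $B(\varepsilon)$, but under the weaker requirement

$$\limsup_{t\to\infty}\ \mathbb P\big(|\hat p_t-p_t|>\varepsilon\big)\le\eta .$$

The law has the same form, with a different threshold (Theorem 3):

$$\lim_{\eta\to0}\ \liminf_{\varepsilon\to0}\frac{\log B(\varepsilon,\eta)}{\log(1/\varepsilon)}=\Big(\frac r{r_\circ}-1\Big)_+,\qquad r_\circ=\frac{d\chi}{H}\ge r_* . \tag{6}$$

The same holds with $\limsup$ in place of $\liminf$. Consequently, a normalized network with a simplex-valued readout and $\limsup_t\mathbb E\,D_{\rm KL}(p_t\|\hat p_t)\le\mathcal L$ must have (Corollary 1)

$$\|\phi\|_r\ge \mathcal L^{-\frac12(r/r_\circ-1)+o(1)}\qquad(\mathcal L\to0). \tag{7}$$

### 4.3 Predicting the next symbol

The law of the next symbol is $ETp_t$, so all our upper bounds transfer to next-token prediction. If $E$ has rank $n$, then $ET$ has a left inverse. A next-token readout then yields a belief readout, with error and norm changed by constant factors. In that case the lower bounds transfer too.

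## 5 Example: Mess3

The Mess3 process used in [1, 3] has $n=m=3$ and

$$T=\frac1{20}\begin{pmatrix}14&3&3\\3&14&3\\3&3&14\end{pmatrix},\qquad E=\frac15\begin{pmatrix}3&1&1\\1&3&1\\1&1&3\end{pmatrix}.$$

Despite its symmetry, it satisfies Assumptions 1–3, and $6/11\le c_*\le11/17$ (Proposition 2). For the architecture of [1], where $d=3$, this gives

$$1.18<r_*<1.66 .$$

A stable linear RNN with three units and a $C^1$ readout therefore filters Mess3 exactly from every positive prior. No bounded network with $d=3$ and a $C^2$ readout is exact, at any width. For all small $\varepsilon$, a normalized network with $d=3$ and uniform error $\varepsilon$ needs $\|\phi\|_2\ge\varepsilon^{-1/5}$.

## 6 Discussion

Replacing the softmax enlarges the class of exactly filterable HMMs from a null set to a set of full measure. The readout must then have limited smoothness: each further derivative costs $\log m/\log(1/c_*)$ readout inputs. The nonlinear filter needs only $n-1$ coordinates and an affine readout, so this cost is due to the linear recurrence.

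**Limitations.** We do not decide exact filtering at $r=r_*$. The exponents are asymptotic, and the constants in the lower bounds come from compactness. They are therefore compatible with the small errors observed in [1]. Without Assumption 3 we obtain bounds that need not match (Remark 2). The results concern representation by one recurrent layer, and do not cover training, stacked recurrences or input-dependent gates.

## A Forgetting rates

Constants $C$ may change from line to line. They never depend on $\varepsilon$, on a word, or on the network being bounded.

We use the Birkhoff–Hopf theorem [17, 18]. For a positive square matrix $A$, it states that

$$c_A=\tanh\Big(\tfrac14\max_{i,j}d_{\rm H}(Ae_i,Ae_j)\Big),\qquad |\mu_2(A)|\le c_A\,\mu_1(A).$$

Here $d_{\rm H}(p,p')=\max_{i,j}\log(p_ip'_j/p_jp'_i)$ is the Hilbert distance, and the eigenvalues $\mu_i$ are ordered by decreasing modulus. Being Lipschitz constants, the coefficients satisfy $c_{AA'}\le c_Ac_{A'}$.

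Let $\gamma(w)$ be the diameter of $f_w(\Delta)$ in the maximum norm, and let $\gamma_t=\max_{w\in\Sigma^t}\gamma(w)$. Note that $\gamma(ww')\le\gamma(w)$.

**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) For each word $w$ there is $\beta\in[C^{-1},C]^n$ such that, for all $p\in\Delta$,*

$$f_w(p)-f_w(e_1)=\sum_i\frac{\beta_ip_i}{\beta^\top p}\big(f_w(e_i)-f_w(e_1)\big). \tag{8}$$

*(b) The limit $c_*$ exists, $\gamma_t\ge C^{-1}c_*^t$ for all $t\ge0$, and $\gamma_t^{1/t}\to c_*$.*

*(c) For $t\ge1$ and $w\in\Sigma^t$, we have $0<|\mu_2(A_w)/\mu_1(A_w)|^{1/t}\le c_*\le c_T<1$.*

*(d) The limit $\chi$ exists, is constant, and lies in $[\log(1/c_*),\infty)$. Almost surely, $t^{-1}\log\gamma(W_{1:t})\to-\chi$. Also $H>0$.*

*Proof.* **(a)** Let $\beta$ be the vector of column sums of $A_w$, scaled so that $\beta_1=1$. Then Equation 8 is an identity. If $w$ is nonempty, $\beta^\top$ is a positive combination of the rows of $T$, so $\beta_i/\beta_j\le\max T/\min T$. If $w$ is empty, $\beta=\mathbf 1$.

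**(b)** For nonempty $w$, the sets $f_w(\Delta)$ lie in one compact subset of $\Delta_\circ$. There $d_{\rm H}$ is bounded and bi-Lipschitz equivalent to the maximum norm. Since $f_w(\Delta)$ is the convex hull of the points $f_w(e_i)$,

$$C^{-1}c_{A_w}\le\gamma(w)\le C\,c_{A_w}. \tag{9}$$

The sequence $\max_{w\in\Sigma^t}c_{A_w}$ is submultiplicative, so its $t$-th roots converge to their infimum. This proves (b).

**(c)** Apply the eigenvalue bound to the powers of $A_w$ for the lower estimate. It is positive because $A_w$ is invertible. For the upper estimate, positive diagonal matrices are isometries of $d_{\rm H}$, so $c_{A_y}=c_T$.

**(d)** The process $W$ is stationary and ergodic, and $\log c_{A_{W_{1:t}}}$ is subadditive. Kingman's theorem [19] gives an almost surely constant limit, and $\chi\ge\log(1/c_*)$ by definition. It is finite because

$$c_{A_w}\ge|\mu_2(A_w)/\mu_1(A_w)|\ge\big(\|A_w\|\,\|A_w^{-1}\|\big)^{-1}\ge C^{-t}.$$

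Equation 9 transfers the limit to $\gamma$. Finally, every symbol has conditional probability at least $\min E$ given the past, and $m\ge2$, so $H>0$. □

## B Histories that a smooth readout must separate

Assumptions 1–3 are in force throughout this appendix. We first show that words of one fixed length detect every polynomial of a given degree.

**Lemma 2.** *For each $N\ge1$ there is $\ell\ge1$ such that no nonzero homogeneous polynomial of degree $N$ on $\mathbb R^{n\times n}$ vanishes on $\{A_v:v\in\Sigma^\ell\}$.*

*Proof.* Let $I_\ell$ be the space of homogeneous polynomials of degree $N$ that vanish on this set. Write $(P\circ X)(Y)=P(XY)$. The map $P\mapsto P\circ A_y$ injects $I_{\ell+1}$ into $I_\ell$. The dimensions therefore stabilize, and there is $\ell_0$ such that

$$I_{\ell+1}\circ A_y=I_\ell\qquad\text{for all }y\text{ and all }\ell\ge\ell_0 .$$

For such $\ell$, the space $I_{\ell+1}$ is invariant under each $A_yA_1^{-1}=D_yD_1^{-1}$.

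This matrix multiplies a monomial with degree $a_i$ in row $i$ by $\prod_i(E_{yi}/E_{1i})^{a_i}$. By Assumption 2, different vectors $a$ with sum $N$ give different tuples of multipliers. So each joint eigenspace of these commuting, diagonalizable operators corresponds to a single $a$, and every diagonal matrix acts on it as a scalar. An invariant subspace is the sum of its intersections with the joint eigenspaces. Hence $I_{\ell+1}$ is invariant under all invertible diagonal matrices $D$.

Put $I=I_{\ell_0+2}$. Both $I$ and $I\circ T=I\circ A_1=I_{\ell_0+1}$ have this invariance. The stabilizer of $I$ in $GL_n(\mathbb R)$ is thus a closed subgroup containing every $D$ and every $TDT^{-1}$.

Its Lie algebra contains the diagonal matrices. Taking brackets with these, it contains each off-diagonal unit $e_ie_j^\top$ that has a nonzero coefficient in one of its elements. It also contains every $Te_ke_k^\top T^{-1}$, whose $(i,j)$ entry is $T_{ik}(T^{-1})_{kj}$. As $T>0$, this entry is nonzero for some $k$. The Lie algebra is therefore all of $\mathbb R^{n\times n}$, and the stabilizer contains a neighborhood of the identity.

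It follows that each $P\in I$ vanishes on a neighborhood of $A_v$, for $v\in\Sigma^{\ell_0+2}$. Hence $I=\{0\}$. □

For the rest of the paper, fix $N=1+\binom{d+q}{d}$ and the corresponding $\ell$. These depend only on $T,E,d,r$.

**Lemma 3 (No relation survives all edits).** *For each $L\ge1$ there is $\delta>0$ with the following property. Let $s$ be any word, let $u_1,\dots,u_N\in\Sigma^L$ be distinct, and let $p^1,\dots,p^N\in\Delta$. If $\sum_i\alpha_i=0$ and $\sum_i|\alpha_i|=1$, then*

$$\max_{v,v'\in\Sigma^\ell}\Big|\sum_i\alpha_i\,f_{s\,v\,u_i\,v'}(p^i)\Big|\ge\delta\,\gamma(s).$$

*Proof.* Choose a coordinate $k$ in which $f_s(\Delta)$ has width $\gamma(s)>0$. Set $\tau_j=(f_s(e_j)-f_s(e_1))_k/\gamma(s)$, so that $\tau_1=0$ and $\frac12\le|\tau|\le1$. Take $\beta$ from Lemma 1(a), and put $a_j=\beta_j\tau_j$. The pairs $(a,\beta)$ lie in a fixed compact set of linearly independent pairs with $\beta>0$.

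By Equation 8, coordinate $k$ of the sum in the statement equals $\gamma(s)R(A_v,A_{v'})$, where

$$R(X,Y)=\sum_i\alpha_i\,\frac{a^\top XA_{u_i}Yp^i}{\beta^\top XA_{u_i}Yp^i}.$$

The quantity $\max_{v,v'}|R(A_v,A_{v'})|$ is continuous in $(a,\beta,\alpha,p^1,\dots,p^N)$, which ranges over a compact set. There are finitely many choices of the $u_i$. It is therefore enough to show that this maximum is never zero.

Suppose that it is zero. Clearing denominators in $R$ gives a polynomial that is homogeneous of degree $N$ in each of $X$ and $Y$, and vanishes at every $(A_v,A_{v'})$. By Lemma 2, applied to each variable in turn, it vanishes identically.

By Assumption 3, $A_{u_j}^{-1}A_{u_i}$ is not scalar for $i\ne j$. Choose a nonzero vector $x$ that is an eigenvector of none of these matrices. The vectors $x_i=A_{u_i}x$ are then pairwise non-proportional. Take $Y=x\mathbf 1^\top$, so that $Yp^i=x$ for all $i$. Since $a$ and $\beta$ are independent, $(\zeta,\xi)=(X^\top a,X^\top\beta)$ ranges over all pairs of vectors. Thus

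$$\sum_i\alpha_i\,(\zeta^\top x_i)\prod_{j\ne i}(\xi^\top x_j)=0\qquad\text{for all }\zeta,\xi .$$

Fix $i$, take $\zeta=x_i$, and take $\xi$ orthogonal to $x_i$ but to no other $x_j$. This gives $\alpha_i=0$. As $i$ was arbitrary, we have a contradiction. □

We now apply this to a network. Unrolling Equation 1, the readout input after a word $w$ of length $t$ is

$$z(w)=b+MF^th_0+\sum_{i=1}^tMF^{i-1}Ge_{w_i}. \tag{10}$$

Fix a prior $p_0$, a tolerance $\varepsilon$, and a normalized network with $\varepsilon\le B=\|\phi\|_r<\infty$. Call $w$ *accurate* if $|\phi(z(w))-f_w(p_0)|\le\varepsilon$. Partition $Q$ into *cells* of diameter at most $\rho=(\varepsilon/B)^{1/r}$, with

$$\#\text{cells}\le(3/\rho)^d=3^d(B/\varepsilon)^{d/r}. \tag{11}$$

Given $L$ and $J$, put $\Lambda=L+2\ell$. Parse each word of length at least $J\Lambda$ into $J$ blocks and a remainder:

$$(v_1u_1v_1')\cdots(v_Ju_Jv_J')\,(\text{remainder}),\qquad u_j\in\Sigma^L,\quad v_j,v_j'\in\Sigma^\ell .$$

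We call $u_j$ the *core* of block $j$, and $v_j,v'_j$ its *pads*. The *frame* of the word consists of all its pads and its remainder.

**Lemma 4 (Branching within a cell).** *There is $K=K(T,E,d,r,L)$ with the following property. Let $w^1,\dots,w^N$ have the same frame, the same first $j-1$ cores, and distinct $j$-th cores. Suppose that the points $z(w^i)$ lie in one cell.*

*Fix $s\in\Sigma^{(j-1)\Lambda}$. Let $w^i[v,v']$ be obtained from $w^i$ by replacing its first $j-1$ blocks with $s$ and the pads of block $j$ with $v,v'$. If every $w^i[v,v']$ is accurate, then $\gamma(s)\le K\varepsilon$.*

*Proof.* Polynomials of degree at most $q$ on $\mathbb R^d$ form a space of dimension $N-1$. So there is $\alpha$ with $\sum_i|\alpha_i|=1$ such that $\sum_i\alpha_iP(z(w^i))=0$ for every such polynomial $P$. In particular, $\sum_i\alpha_i=0$.

Fix $v,v'$. The edited positions carry the same symbols in all the $w^i$. By Equation 10, $z(w^i[v,v'])=z(w^i)+\zeta$ for a vector $\zeta$ independent of $i$. These points lie in $Q$ and are within $\rho$ of each other.

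Let $P$ be the Taylor polynomial of $\phi$, of degree $q$, at the first of them. At each of the points, $|\phi-P|\le CB\rho^r=C\varepsilon$. The components of $P(\cdot+\zeta)$ have degree at most $q$, so $\alpha$ annihilates them. By accuracy,

$$\Big|\sum_i\alpha_i\,f_{w^i[v,v']}(p_0)\Big|\le(C+1)\varepsilon .$$

Now $f_{w^i[v,v']}(p_0)=f_{s\,v\,u_i\,v'}(p^i)$, where $u_i$ is the $j$-th core of $w^i$, and $p^i$ is the belief produced by the symbols after block $j$. Neither $p^i$ nor $\alpha$ depends on $v,v'$. Lemma 3 gives $\delta\gamma(s)\le(C+1)\varepsilon$. □

## C Exact and uniform filtering

**Lemma 5 (Construction).** *Suppose that Assumption 1 holds. Fix $p_0\in\Delta$ and $0<\lambda<m^{-1/d}$. There are affine maps $S_y(z)=Fz+Ge_y$ on $\mathbb R^d$, with $S_y(Q)\subset Q$ and $F$ of spectral radius $\lambda$, and $C^\infty$ maps $\phi_t:\mathbb R^d\to\Delta$ converging uniformly to a map $\phi$, such that:*

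*(a) $\phi\circ S_y=f_y\circ\phi$ on $Q$, and $\phi=e_1$ outside $Q$.*

*(b) $p_0\in\phi(Q)$. If $d\ge n-1$, then $\phi(Q)=\Delta$.*

*(c) $\sup|\phi_{t+1}-\phi_t|\le\gamma_t$ and $\|\phi_{t+1}-\phi_t\|_r\le C\gamma_t\lambda^{-rt}$. Both bounds hold on all of $\mathbb R^d$.*

*Proof.* Put $\theta=\lambda m^{1/d}<1$ and

$$S_y(z)=\Big(\frac{\theta z_d+2y-1-m}{m},\ \theta z_1,\ \dots,\ \theta z_{d-1}\Big).$$

The boxes $S_y(Q)$ are disjoint and lie in the interior of $Q$. Also $F^d=\lambda^dI$, so $\|F^{-t}\|\le C\lambda^{-t}$. Write $S_w=S_{w_1}\circ\cdots\circ S_{w_t}$.

Choose a small closed cube $Q_0$ in the interior of $Q$, disjoint from these boxes. If $d\ge n-1$, let $\omega:\mathbb R^d\to\Delta$ be smooth with $\omega(Q_0)=\Delta$. One can obtain it by squaring the entries of a spherical coordinate parametrization of the unit sphere in $\mathbb R^n$. Otherwise, let $\omega\equiv p_0$.

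Take smooth bumps $\kappa_0,\dots,\kappa_m$ with values in $[0,1]$ and disjoint supports in the interior of $Q$. Require $\kappa_0=1$ on $Q_0$ and $\kappa_y=1$ on $S_y(Q)$. Then

$$\psi=e_1+\kappa_0(\omega-e_1)+\sum_y\kappa_y\big(f_y(e_1)-e_1\big)$$

is smooth and takes values in $\Delta$. Define

$$\Psi_w=f_w\circ\psi\circ S_w^{-1}-f_w(e_1),\qquad \phi_t=e_1+\sum_{j<t}\ \sum_{w\in\Sigma^j}\Psi_w .$$

Each $\Psi_w$ is smooth and supported in $S_w(Q)$. These supports are disjoint for words of equal length.

**(c)** We have $|\Psi_w|\le\gamma(w)$. By Equation 8, the derivatives of order $j$ of $f_w\circ\psi-f_w(e_1)$ are bounded by $C_j\gamma(w)$. So the increment $\Phi=\phi_{t+1}-\phi_t$ satisfies $|\nabla^j\Phi|\le C_j\gamma_t\lambda^{-jt}$. Using $j=q$ and $j=q+1$,

$$|\nabla^q\Phi(z)-\nabla^q\Phi(z')|\le C\gamma_t\lambda^{-qt}\min\{1,\lambda^{-t}|z-z'|\}\le C\gamma_t\lambda^{-rt}|z-z'|^{r-q}.$$

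This proves (c). Uniform convergence follows from $\sum_t\gamma_t<\infty$.

**(a) and (b)** Let $z\in Q$ and $t\ge1$. Let $w$ be the longest word of length less than $t$ with $z\in S_w(Q)$. Only prefixes of $w$ contribute to $\phi_t(z)$. If $uy$ is a prefix of $w$, then $S_u^{-1}z\in S_y(Q)$, so $\Psi_u(z)=f_{uy}(e_1)-f_u(e_1)$. The sum telescopes to

$$\phi_t(z)=f_w\big(\psi(S_w^{-1}z)\big).$$

Hence $\phi_t(z)\in\Delta$ and $\phi_{t+1}(S_yz)=f_y(\phi_t(z))$. Moreover, $\phi_t=\omega$ on $Q_0$ and $\phi_t=e_1$ outside $Q$. Now let $t\to\infty$. □

**Lemma 6 (Counting).** *Under Assumptions 1–3, for every prior,*

$$\liminf_{\varepsilon\to0}\frac{\log B(\varepsilon)}{\log(1/\varepsilon)}\ge\Big(\frac r{r_*}-1\Big)_+.$$

*Proof.* Take a normalized network with uniform error at most $\varepsilon<1/(2n)$ and finite norm $B$. Every belief has an entry of size at least $1/n$, so $B\ge1/(2n)>\varepsilon$. In particular, the lower limit is nonnegative.

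Fix $L$, and let $J$ be the largest integer with $\gamma_{J\Lambda}>K\varepsilon$. By Lemma 1(b),

$$J\Lambda=(1+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/c_*)}.$$

For each $j\le J$, some $s\in\Sigma^{(j-1)\Lambda}$ has $\gamma(s)>K\varepsilon$.

Consider the $m^{LJ}$ words of length $J\Lambda$ with one fixed frame. Every word is accurate. By Lemma 4, the words that share a cell and their first $j-1$ cores have fewer than $N$ distinct $j$-th cores. Each cell therefore holds at most $N^J$ of these words. By Equation 11,

$$m^{LJ}\le N^J\,3^d\,(B/\varepsilon)^{d/r}.$$

The lower limit is thus at least

$$\frac rd\cdot\frac{L\log m-\log N}{(L+2\ell)\log(1/c_*)}-1 .$$

Since $N$ and $\ell$ do not depend on $L$, we may let $L\to\infty$. □

**Theorem 1 (Exact filtering).** *Suppose that Assumptions 1–3 hold, and let $p_0\in\Delta$.*

*(i) If $r<r_*$, some normalized network of width $d$ with an $r$-smooth readout has $\hat p_t=p_t$ for all times and inputs. If $d\ge n-1$, its readout can be taken onto $\Delta$, and every initial state with $\hat p_0\in\Delta_\circ$ gives the exact filter from the prior $\hat p_0$.*

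*(ii) If $r>r_*$, no bounded network with an $r$-smooth readout has $\hat p_t=p_t$ for all times and inputs.*

*Proof.* **Sufficiency.** The inequality $r<r_*$ says that $c_*<m^{-r/d}$. Choose $\lambda<m^{-1/d}$ with $c_*<\lambda^r$, and apply Lemma 5 with $M=I$ and $b=0$. The norms in part (c) are summable, so $\phi$ is $r$-smooth. By part (a) and induction, every $h_0\in Q$ gives the exact filter from the prior $\phi(h_0)$. Part (b) supplies the required priors. Finally, $\phi(h_0)\in\Delta_\circ$ forces $h_0\in Q$.

**Necessity.** After normalization, an exact network would bound $B(\varepsilon)$ uniformly in $\varepsilon$. This contradicts Lemma 6. □

**Theorem 2 (Uniform approximation).** *Under Assumptions 1–3, Equation 5 holds for all $d\ge1$, $r>0$ and $p_0\in\Delta$. It remains true if only networks of width $d$ are allowed.*

*Proof.* Lemma 6 is the lower bound. For the upper bound, use the recurrence of Lemma 5, started at $h_0\in Q$ with $\phi(h_0)=p_0$. Take the readout $\phi_t$, where $t$ is the least integer with $\sum_{j\ge t}\gamma_j\le\varepsilon$. The error is at most $\varepsilon$ at all times. By Lemmas 1(b) and 5(c),

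$$t=(1+o(1))\frac{\log(1/\varepsilon)}{\log(1/c_*)},\qquad \|\phi_t\|_r\le e^{o(t)}\max\{1,c_*\lambda^{-r}\}^t .$$

Let $\varepsilon\to0$, and then let $\lambda\uparrow m^{-1/d}$. □

**Remark 1 (Boundedness).** Lemma 6 uses the network only at one time $t=O(\log(1/\varepsilon))$. If $F$ has spectral radius at most one, then $|z_t|$ grows at most polynomially in $t$. Rescaling at that time shows that Theorem 1(ii) persists for such $F$, provided the Hölder norm of $\phi$ on $[-R,R]^d$ grows at most polynomially in $R$. Some restriction is necessary. The recurrence $h_t=(m+1)h_{t-1}+y_t$ with $h_0=0$ sends distinct histories to distinct integers, where a smooth readout can take any values.

**Remark 2 (Dropping Assumption 3).** Lemmas 3 and 4 use this assumption only to make the matrices of distinct cores non-proportional. In general, one can restrict the cores to one word from each proportionality class. Lemma 6 then holds with $\log m$ replaced by the exponential growth rate of the number of classes.

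This rate is positive. By Assumption 2, some $D_y$ is not proportional to $D_1$, so $f_y$ and $f_1$ have different fixed points. Sufficiently high equal powers of these injective maps have disjoint images, so the $2^j$ compositions of $j$ such powers are distinct. Hence Assumptions 1 and 2 already exclude exact bounded networks with $C^\infty$ readouts. For $n=2$, Assumption 2 says only that the two columns of $E$ differ.

## D Filtering typical sequences

We use two further published results.

- **Shannon–McMillan–Breiman theorem** [20]. For a stationary ergodic process on a finite alphabet, $-t^{-1}\log\mathbb P(W_{1:t})\to H$ almost surely.
- **Whitney extension theorem** [21, Chapter VI, Theorem 4], with all prescribed derivatives zero. Suppose a map $g$ on a closed subset of $\mathbb R^d$ satisfies $|g|\le R$ and $|g(z)-g(z')|\le R|z-z'|^r$. Then it has an extension $\phi$ to $\mathbb R^d$ with $\|\phi\|_r\le C_{d,r}R$.

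**Theorem 3 (Typical sequences).** *Suppose that Assumptions 1–3 hold and that $p_0=\pi$. There is $C_0=C_0(T,E,d,r)$ such that, for every $\eta\in(0,1)$,*

$$\Big(\frac{r(H-C_0\eta)}{d\chi}-1\Big)_+\le\liminf_{\varepsilon\to0}\frac{\log B(\varepsilon,\eta)}{\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\log B(\varepsilon,\eta)}{\log(1/\varepsilon)}\le\Big(\frac{rH}{d\chi}-1\Big)_+ .$$

*Proof.* **Lower bound.** Fix $L$ and $\chi'>\chi$, and set $J=\lfloor\log(1/\varepsilon)/(\chi'\Lambda)\rfloor$. Take a network admissible for $B(\varepsilon,\eta)$, with finite norm $B$. Choose a time $t\ge J\Lambda$ at which its failure probability is at most $2\eta$ and less than one. Some word is then accurate, so $B\ge1/(2n)>\varepsilon$ for small $\varepsilon$.

The history at time $t$ has the law of $W_{1:t}$. Let $U_1,\dots,U_J$ be its cores, $V$ its frame, and $Z$ the cell containing $z(W_{1:t})$. Let $\mathcal E_j$ be the event that both of the following hold:

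1. $\gamma(W_{1:(j-1)\Lambda})>K\varepsilon$.
2. Every word obtained by rewriting the pads of block $j$ is accurate.

The first condition fails with probability at most $\mathbb P(\gamma(W_{1:J\Lambda})\le K\varepsilon)$. This is $o(1)$ by Lemma 1(d), since $\varepsilon\le e^{-\chi'J\Lambda}$.

For the second, expand the probability of a word as a sum over latent paths. This shows that changing one symbol changes the probability by a factor of at most $1/\min E$. Each inaccurate word arises by rewriting from $m^{2\ell}$ words. Therefore

$$\mathbb P(\mathcal E_j^c)\le C_1\eta+o(1),\qquad C_1=2\,(m/\min E)^{2\ell},$$

uniformly in $j$ and in the network.

Apply Lemma 4 with $s$ equal to the actual first $j-1$ blocks. It shows that, given $(V,U_{1:j-1},Z)$, the core $U_j$ takes fewer than $N$ values on $\mathcal E_j$. Writing $\operatorname{Ent}$ for Shannon entropy and conditioning on the indicator of $\mathcal E_j$,

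$$\operatorname{Ent}(U_j\mid V,U_{1:j-1},Z)\le\log(2N)+(C_1\eta+o(1))L\log m .$$

On the other hand, each increment of the block entropy of a stationary process is at least $H$. The first $J\Lambda$ symbols thus have entropy at least $J\Lambda H$ given the remainder. Conditioning also on the pads gives

$$\operatorname{Ent}(U_{1:J}\mid V)\ge J\Lambda H-2\ell J\log m .$$

By the chain rule,

$$\operatorname{Ent}(Z)\ge J\Big[\Lambda H-2\ell\log m-\log(2N)-(C_1\eta+o(1))L\log m\Big].$$

Equation 11 gives $\operatorname{Ent}(Z)\le d\log3+(d/r)\log(B/\varepsilon)$. Divide by $\log(1/\varepsilon)$ and let $\varepsilon\to0$. Then let $L\to\infty$ and $\chi'\downarrow\chi$. The lower bound follows with $C_0=C_1\log m$.

**Upper bound.** Fix $\sigma>0$ with $\sigma^2<\chi$, and put

$$t=\Big\lceil\frac{\log(1/\varepsilon)}{\chi-\sigma^2}\Big\rceil,\qquad g=\lceil3\sigma t\rceil,\qquad\lambda=e^{-(H+\sigma)/d}.$$

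Call $w\in\Sigma^t$ *typical* if, for all $0\le j\le t$,

$$|\log\mathbb P(w_{1:j})+jH|\le\sigma^2t,\qquad \gamma(w_{1:j})\le e^{-\chi j+\sigma^2t}.$$

By Lemma 1(d) and the Shannon–McMillan–Breiman theorem, the typical words have total probability $1-o(1)$. Each has $\gamma(w)\le\varepsilon$.

Draw independent uniform points $\xi_{i,y}\in Q$, for $i\le t$ and $y\in\Sigma$. Encode a word $w$ of length $j\le t$ by

$$\tilde z(w)=(1-\lambda)\sum_{i\le j}\lambda^{i-1}\xi_{i,w_i}\in Q.$$

Fix a typical $w$ and $0\le j<t$, and let $j'=\min(j+g,t)$. Consider the words $u$ of length $j'$ that are prefixes of typical words and first differ from $w$ at position $j+1$. Comparing their probabilities with that of $w_{1:j}$ shows that there are at most $e^{Hg+2\sigma^2t}$ of them.

For each such $u$, the difference $\tilde z(w_{1:j'})-\tilde z(u)$ contains the term $(1-\lambda)\lambda^j\xi_{j+1,w_{j+1}}$, which is independent of its other terms. Thus

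$$\mathbb P_\xi\big(|\tilde z(w_{1:j'})-\tilde z(u)|\le3\lambda^{j+g}\big)\le\Big(\frac{3\lambda^g}{1-\lambda}\Big)^d=Ce^{-(H+\sigma)g}.$$

The union of these events over $j$ and $u$ has probability at most $Cte^{-\sigma^2t}=o(1)$. By averaging over $w$, we can fix the $\xi_{i,y}$ so that the set $\mathcal G$ of typical words avoiding all these events has probability $1-o(1)$.

Let $w\ne w'$ in $\mathcal G$ have longest common prefix of length $j$. Positions after $j'$ contribute at most $\lambda^{j+g}$ to each encoding, so $|\tilde z(w)-\tilde z(w')|\ge\lambda^{j+g}$. Consequently,

$$|f_w(\pi)-f_{w'}(\pi)|\le e^{-\chi j+\sigma^2t}\le R\,|\tilde z(w)-\tilde z(w')|^r,$$

where

$$R=e^{\sigma^2t}\lambda^{-rg}\max\{1,e^{-\chi}\lambda^{-r}\}^t\ge1 .$$

Whitney's theorem gives a readout with $\phi(\tilde z(w))=f_w(\pi)$ for all $w\in\mathcal G$, and $\|\phi\|_r\le CR$.

A shift register of width $mt$, started at zero, stores the last $t$ one-hot inputs. A suitable matrix $M$ then computes $\tilde z$, and the resulting network is normalized. Whenever the last $t$ symbols form a word $w\in\mathcal G$, both the output and the true belief lie in $f_w(\Delta)$. The error is then at most $\gamma(w)\le\varepsilon$, so the network is admissible for small $\varepsilon$. Finally,

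$$\lim_{\varepsilon\to0}\frac{\log R}{\log(1/\varepsilon)}=\frac{\sigma^2+3\sigma r(H+\sigma)/d+\big(r(H+\sigma)/d-\chi\big)_+}{\chi-\sigma^2}.$$

Letting $\sigma\to0$ completes the proof. □

**Corollary 1 (KL loss).** *Under the hypotheses of Theorem 3, Equation 7 holds for all normalized networks with simplex-valued readouts and $\limsup_t\mathbb E\,D_{\rm KL}(p_t\|\hat p_t)\le\mathcal L$.*

*Proof.* Pinsker's inequality gives $|\hat p_t-p_t|^2\le D_{\rm KL}(p_t\|\hat p_t)$. By Markov's inequality, $\|\phi\|_r\ge B(\sqrt{\mathcal L/\eta},\eta)$ for each $\eta\in(0,1)$. Apply Theorem 3, letting $\mathcal L\to0$ and then $\eta\to0$. □

## E Verifying the assumptions

**Proposition 1.** *For all $n,m\ge2$, Lebesgue-almost every pair of column-stochastic matrices $(T,E)$ satisfies Assumptions 1–3.*

*Proof.* Assumption 1 fails only on a null set. For each nonzero integer vector $a$, the function $\sum_ia_i\log(E_{1i}/E_{2i})$ is real analytic and not identically zero. Its zero set is null, and a countable union gives Assumption 2.

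By invertibility, common prefixes can be cancelled in Assumption 3. It therefore suffices to treat pairs $w,w'$ with $w_1\ne w_1'$. Proportionality of $A_w$ and $A_{w'}$ is a system of polynomial equations in $(T,E)$. These equations fail when $T=\mathbf 1\mathbf 1^\top/n$ and $E$ is positive with pairwise non-proportional rows, because the range of $A_w$ is then spanned by $D_{w_1}\mathbf 1$. Their solution set is thus null. A countable union completes the proof. □

**Proposition 2.** *The Mess3 process of Section 5 satisfies Assumptions 1–3, and $6/11\le c_*\le11/17$.*

*Proof.* The matrices are positive, and $T$ has eigenvalues $1,\frac{11}{20},\frac{11}{20}$. If $\sum_ia_i=0$, then $\prod_iE_{yi}^{a_i}=3^{a_y}$, which is constant in $y$ only for $a=0$. This gives Assumptions 1 and 2.

The integer matrices $\tilde A_y=100A_y=(I+2e_ye_y^\top)(11I+3\cdot\mathbf 1\mathbf 1^\top)$ all have the same nonzero determinant. Proportional products of equal length are therefore equal. For a word of length $t\ge1$,

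$$\tilde A_w\equiv3^t\,5^{t-1}(\mathbf 1+2e_{w_1})\mathbf 1^\top\pmod{11}.$$

So the product determines $w_1$. Cancelling that factor and repeating determines $w$, which proves Assumption 3.

Birkhoff's formula gives $c_T=(14-3)/(14+3)=11/17$. For the lower bound on $c_*$, let $P$ exchange the first two coordinates. Then $\tilde A_2=P\tilde A_1P$, so $\tilde A_1\tilde A_2=X^2$ with

$$X=\tilde A_1P=\begin{pmatrix}9&42&9\\14&3&3\\3&3&14\end{pmatrix}.$$

The characteristic polynomial of $X$ is $x^3-26x^2-429x+7260$. It changes sign on each of the intervals $(-19,-18)$, $(12,13)$ and $(32,33)$. Lemma 1(c), applied to the word $12$, gives $c_*\ge18/33=6/11$. □
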